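# On Fusing Local Histories under Multi-Agent Partial Observability: Bounded Summaries, Hidden Permutations, and Fractional Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a Dec-POMDP can try to recover their joint belief by exchanging the outputs of locally conditioned models, as in composite diffusion. We ask how the number of bits they need can grow with the horizon $T$ in a fixed finite environment, with no restriction on the local models. For two agents we prove a gap theorem. Whatever an interactive protocol with $o(T)$ bits reveals about the state is already revealed, to any fixed accuracy, by one bounded summary from each agent. The joint belief therefore costs either $O(1)$ bits or, for infinitely many $T$, $\Omega(T)$ bits. No mixing, observability or independence assumption is needed. We trace the obstruction to a finite permutation group and show that no algorithm can tell the two cases apart. For larger teams the gap fails: for every $\alpha\in(0,1)$ we construct a finite six-agent Dec-POMDP in which the joint history determines the state and recovering that state takes $\Theta(T^\alpha)$ bits.

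## 1 Introduction

In a Dec-POMDP, everything the team knows about the global state is contained in the *joint belief*, the posterior given all local histories. No agent can compute it alone. A common remedy is to run a model on each local history and pass a few short vectors between the agents.

Wang et al. [1] propose such a scheme. Their *composite diffusion* circulates one state-sized vector through denoisers conditioned on the agents' histories. Its appeal is that the messages do not grow with the histories. Their Theorem 4 asserts that the joint posterior can be recovered from the local models, but this fails in general (Sec. 3.1). The underlying question remains. If the environment is fixed and the agents may use any local models at all, how much must they communicate as the horizon grows?

Our first contribution answers this for two agents and every finite model. There is no regime between bounded and linear communication (Thm. 1, Cor. 1). Even when the joint belief is expensive, a sublinear conversation improves no decision by more than an arbitrarily small amount over a bounded one-shot exchange.

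Our second contribution explains the gap. The only long-range information that is costly to share is a product of permutations. For irreducible aperiodic chains this yields an exact criterion (Thm. 2), which is nevertheless undecidable (Thm. 3).

Our third contribution shows that team size changes the answer. With six agents, every growth exponent between 0 and 1 occurs, with matching upper and lower bounds (Thm. 4). All exponents arise on a single state space by varying one transition probability.

**Related Works.** In linear-Gaussian systems, local statistics of fixed dimension can be fused into the centralized estimate [2]. Castañón and Teneketzis [3] study distributed nonlinear estimation. For finite chains, the ergodic theory of the centralized filter is governed by the rank-one condition of Kochman and Reeds [4], which Chigansky and van Handel proved necessary for unique ergodicity [5]. Our results cover every rank. Lemma 1 adapts known arguments on nonnegative matrix semigroups [6, 7].

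The closest classification is that of Tesson and Thérien [8], for the worst-case two-party complexity of regular languages. Gowers and Viola [9] prove mixing of interleaved group products with independent inputs. Here the inputs are correlated across agents and over time, and the state need not be a function of them. Yin [10] proves undecidability of zero-error decentralized observation with finite messages, and Thm. 3 is a probabilistic counterpart. We know of no earlier gap theorem for decentralized filtering, and of no earlier finite-state source with a fractional communication exponent.

Our proofs borrow splitting from Nummelin [11] and tensorization from Witsenhausen [12]. The six-agent protocol is modeled on multiplication in the Pauli group, and nilpotent groups appear in multiparty protocols in [13]. Its lower bound uses the symmetry argument of [14, 15] and the inverse theorem of [16]. Bannink et al. [17] previously applied inverse theorems to multiplayer strategies.

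## 2 Belief Fusion for Dec-POMDPs

We consider a finite Dec-POMDP run under fixed finite-state controllers, whose nodes are included in the state $s_t\in\mathcal S$. At time $t$, agent $i$ records a symbol $o_t^i$ containing its action and observation. Write $o_t=(o_t^1,\dots,o_t^n)$. The *model* consists of the law $\mu$ of $s_0$, viewed as a row vector, and the nonnegative matrices

$$M_o(s,s')=\Pr(o_t=o,\ s_t=s'\mid s_{t-1}=s).$$

The state chain has transition matrix $\bar M=\sum_oM_o$. Conversely, any such family describes a Dec-POMDP with a single action. For a word $w$ of joint symbols, $M_w$ denotes the corresponding product. The local histories are $\tau_i=o^i_{1:T}$, and the joint belief is

$$b_T=\Pr(s_T\in\cdot\mid\tau_1,\dots,\tau_n).$$

**Definition 1 [Fusion cost].** In a *protocol*, agents broadcast bits that depend on their own histories, on earlier bits and on public coins. The transcript $\Pi$, which includes the coins, determines an output distribution $\tilde b$. Let $C_T(\varepsilon)$ be the least worst-case number of bits that achieves $\mathbb E\|\tilde b-b_T\|_1\le\varepsilon$. Let $C_T^{\parallel}(\varepsilon)$ be the same quantity when each agent sends a single message without hearing the others.

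Local computation is unrestricted. In particular, $L$ steps of composite diffusion on $d$ coordinates of $q$ bits form a protocol with $Ldq$ bits, however the denoisers were trained.

We use one standard fact. Once its coins are fixed, a $k$-bit protocol partitions the joint histories into at most $2^k$ product sets.

## 3 Bounded Summaries for Two Agents

### 3.1 Example

A ball starts under a known cup. In each step, agent 1 and then agent 2 toss private fair coins to decide whether to swap two cups. Each agent observes only its own actions, so the joint history determines the position of the ball.

**Two cups.** Both local posteriors are uniform at all times $T\ge1$. The optimal local denoisers therefore do not depend on the histories, and no combination of them finds the ball. Yet one bit per agent suffices, namely the parity of its number of swaps.

**Three cups.** Agent 1 swaps cups 1 and 2, and agent 2 swaps cups 2 and 3. The order of the swaps now matters, and Sec. 4.2 shows that $\Omega(T)$ bits are needed.

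### 3.2 The Gap Theorem

These are the only two behaviors.

**Theorem 1 [Bounded summaries].** *Every two-agent model has a constant $c>0$ with the following property. For each $\varepsilon>0$ there is $B_\varepsilon<\infty$ such that, for every $T$, there are summaries $m_1(\tau_1),m_2(\tau_2)$ of at most $B_\varepsilon$ bits and a fusion rule $\hat b$ satisfying*

$$\mathbb E\,\big\|\Pr(s_T\in\cdot\mid m_1,m_2,\Pi)-\hat b(m_1,m_2)\big\|_1\le\varepsilon \tag{1}$$

*for every protocol with at most $cT$ bits.*

**Corollary 1 [Constant or linear].** *If $C_T(\varepsilon)\le cT$, then $C_T^\parallel(3\varepsilon)\le2B_\varepsilon$. Hence every two-agent model satisfies exactly one of the following:*

1. *$\sup_TC_T^\parallel(\varepsilon)<\infty$ for every $\varepsilon>0$.*
2. *For some $\varepsilon>0$, $C_T(\varepsilon)>cT$ for infinitely many $T$.*

Both results are proved in Appx. A.4. Inequality (1) also has a consequence in the second case.

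**Finding 1.** For any loss in $[0,1]$ depending on the state and a decision, acting optimally under $\hat b$ is within $\varepsilon$ of every decision rule based on a transcript of $cT$ bits.

## 4 Hidden Permutations

### 4.1 Cores and Holonomy

Fix a recurrent class $R$ of $\bar M$, and restrict all matrices to $R$.

**Definition 2 [Core].** A *core* is a pair of nonnegative matrices $U\in\mathbb R^{R\times r}$ and $V\in\mathbb R^{r\times R}$, with $r\ge 1$ and $VU=I_r$, such that:

- For every word $w$, we have $VM_wU=c_wP_w$ with $c_w\ge0$ and $P_w$ a permutation matrix.
- For every $\delta>0$, there are a nonempty word $u$ and $\kappa>0$ such that all entries of $M_u-\kappa UV$ lie in $[0,\delta\kappa]$. We call $u$ a *$\delta$-marker*.

**Lemma 1.** *Every recurrent class has a core.*

Fix any core. Call $w$ *admissible* if $c_w>0$, and let $G=\{P_w:c_w>0\}$. Write $w=(x,y)$ for the strings seen by the two agents. The admissible words of a given length are the edges of a bipartite graph. Give a walk $y_0,x_1,y_1,\dots,x_k,y_k$ in this graph the value

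$$\prod_{j=1}^kP_{(x_j,y_{j-1})}^{-1}P_{(x_j,y_j)}.$$

The value of a closed walk is its *holonomy*. Let $H$ be the group generated by all holonomies, over all word lengths, and put

$$Q=I-\frac1{|H|}\sum_{h\in H}h.$$

This is the orthogonal projection onto the complement of the $H$-fixed vectors.

**Lemma 2 [Local factorization].** *$G$ is a group and $H$ is normal in $G$. There is a connected set $\mathcal W$ of admissible words, with a vertex $y_0$, whose closed walks at $y_0$ realize every element of $H$. There are also maps $\phi_1,\phi_2$ into $G/H$ such that $HP_{(x,y)}=\phi_1(x)\phi_2(y)$ for every admissible $(x,y)$.*

**Lemma 3 [Mixing on product sets].** *There are $C<\infty$ and $\rho<1$ such that, for all $\ell$ and all sets $X,Y$ of local strings of length $\ell$,*

$$\Big\|\sum_{w\in X\times Y}Q\,VM_wU\Big\|\le C\rho^\ell .$$

The three lemmas are proved in Appx. A.1–A.3.

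**Finding 2.** The coset of $P_w$ modulo $H$ can be computed from bounded messages. Its position inside the coset averages out under every sufficiently short protocol.

### 4.2 Telling the Two Cases Apart

**Theorem 2 [Criterion].** *Suppose $\bar M$ is irreducible and aperiodic. If $\mu M_vUQ=0$ for every word $v$, including the empty word, then case 1 of Cor. 1 holds. Otherwise there are $\varepsilon,c>0$ with $C_T(\varepsilon)>cT$ for all large $T$.*

The rank-one condition of [4, 5] gives $r=1$ and $Q=0$, so those models have bounded cost. For three cups, take $U=V=I$. Varying agent 2's first action and agent 1's second action gives a closed walk whose holonomy is a 3-cycle. The initial point mass is not fixed by it, so the cost is linear.

**Theorem 3 [Undecidability].** *No algorithm decides which case of Cor. 1 holds for a given model with rational probabilities. This remains true when $\bar M$ is irreducible and aperiodic and the joint history determines the state.*

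The proofs are in Appx. A.5 and A.6.

## 5 Fractional Exponents for Six Agents

### 5.1 The Model

Time is divided into segments. Each segment has a publicly observed *type* $t\in\{0,1\}^\ell$, where $\ell\ge0$, drawn with probability $(1-p)(p/2)^\ell$.

Let $\mathbb F=\mathbb F_{128}$, with trace $\operatorname{Tr}:\mathbb F\to\mathbb F_2$. Note that $\operatorname{Tr}1=1$. Choose nine elements of $\mathbb F\setminus\mathbb F_2$ with distinct minimal polynomials, of which there are 18 available. Use them to label the positions $j=1,\dots,\ell+3$. Positions 1, 2 and 3 have their own labels. For $j>3$, the label $\lambda_j$ encodes the pair $(j\bmod3,\ t_{j-3})$.

Let $W_t=(\mathbb F^2)^{\ell+3}$, viewed as a vector space over $\mathbb F_2$, with coordinates $a_j=(a_j^+,a_j^-)$. Put $Ja_j=(a_j^-,0)$ and $a_0=a_{\ell+4}=0$. Define two operators and two bilinear forms:

$$(\Phi a)_j=\lambda_ja_j,\qquad(\Psi a)_j=a_{j-1}+a_{j+1}+\mathbf 1_{j=1}Ja_3+\mathbf 1_{j=3}Ja_1,$$

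$$\beta(a,b)=\operatorname{Tr}\sum_ja_j^+b_j^-,\qquad N(a,b)=\operatorname{Tr}(a_1^-b_3^-).$$

Both $\Phi$ and $I+\Phi$ are invertible, and direct expansion gives

$$\beta(\Phi a,b)=\beta(a,\Phi b),\qquad\beta(\Psi a,b)+\beta(a,\Psi b)=N(a,b)+N(b,a). \tag{2}$$

In each segment the environment draws independent uniform $x,y,v\in W_t$ and sets $z=x+\Psi y$. Agents $1,\dots,6$ observe, respectively,

$$x,\qquad y,\qquad x+y,\qquad v,\qquad v+z,\qquad v+\Phi z.$$

The state contains a parity bit, initially 0, to which each segment adds $N(x,y)$.

**Finite-state implementation.** The opening step of a segment reveals positions 1–3 to agents 1–3, reveals positions 1–2 to agents 4–6, and updates the parity. Now suppose $j\ge3$ is the last position drawn. With probability $p$, the next step announces a fair type bit and reveals position $j+1$ to agents 1–3. Otherwise it announces the end of the segment. In either case, it reveals position $j$ to agents 4–6.

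Besides the parity, the state stores only $\lambda_j,x_j,y_{j-1},y_j,y_1$, or a flag saying that a new segment is due. So the state space is finite, and the joint history determines the state.

### 5.2 Every Exponent Occurs

**Theorem 4 [Fractional exponents].** *Let $\alpha\in(0,1)$ and $p=2^{1-1/\alpha}$. For every fixed $\varepsilon\in(0,2/3]$, this model satisfies*

$$C_T(\varepsilon)=\Theta(T^\alpha)\qquad\text{and}\qquad C_T^\parallel(\varepsilon)=\Theta(T^\alpha).$$

The proof is in Appx. A.7–A.9.

**Finding 3.** Any number of segments of one type can be handled together with a constant number of bits, while $K$ distinct types of equal length need $\Omega(K)$ bits. About $T^\alpha$ types appear by time $T$.

The lower bound cannot be obtained by splitting the team into two coalitions. One coalition always contains two of agents 1–3, and so already knows the state.

## 6 Closing Remarks

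With two agents, horizon-independent messages recover the joint belief whenever sublinear communication does, although those messages need not be functions of the local beliefs. With six agents, the required communication can grow like any power of the horizon between 0 and 1. Teams of three, four and five agents remain open. The constants in Thm. 1 depend on the model, and we do not claim that its summaries can be computed efficiently or with bounded memory.

## A Mathematical Derivations

### A.1 Existence of a Core

We use two known facts. A compact semigroup of invertible matrices is a group. A nonnegative idempotent of rank $r$ factors as $UV$ with $U,V\ge0$ and $VU=I_r$ [6].

*Proof of Lemma 1.* Let $\mathcal K$ be the closure of $\{cM_w:c\ge0,\ w\text{ nonempty}\}$. It is closed under products. Let $A\in\mathcal K$ be nonzero and of least rank $r$.

By irreducibility, some $B=AM_w$ has a positive diagonal entry. Scale $B$ to have spectral radius 1. Its powers are nonzero, so they all have rank $r$. Hence the kernel and range of $B$ are complementary, and the restriction $B_0$ of $B$ to its range is invertible.

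Every limit point of $B^k/\|B^k\|$ also has rank $r$. Therefore $|\det B_0|^k\ge c'\|B_0^k\|^r$ for some $c'>0$ and all $k$. Since $|\det B_0|\le1\le\|B_0^k\|$, it follows that $|\det B_0|=1$ and that the powers of $B_0$ are bounded. Their closure is a compact group, so it contains the identity. Thus $\mathcal K$ contains an idempotent of rank $r$, which we factor as $UV$.

The set $\mathcal G=\{g:UgV\in\mathcal K\}$ is a closed cone of nonnegative matrices and is closed under products. It contains every $VM_wU$. By minimality of $r$, its nonzero elements are invertible, so compactness gives $|\det g|\ge c''\|g\|^r$ on $\mathcal G$ for some $c''>0$. The elements with $|\det g|=1$ therefore form a compact group.

A nonnegative matrix with a nonnegative inverse is monomial, and a compact group contains no positive diagonal matrix other than $I$. So this group is finite, and it fixes the positive vector $h=\sum_gg\mathbf 1$. Replacing $U$ by $U\operatorname{diag}(h)$ and $V$ by $\operatorname{diag}(h)^{-1}V$ turns its elements into permutation matrices.

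Finally, choose $a_kM_{u_k}\to UV$. For any $\eta>0$ and all large $k$, we have $a_kM_{u_k}\ge(1-\eta)UV$ entrywise. Taking $\eta$ small, $k$ large and $\kappa=(1-\eta)/a_k$ gives a $\delta$-marker. ∎

### A.2 Local Factorization

*Proof of Lemma 2.* Fix a marker $u$. For admissible $w,w'$,

$$VM_{wuw'}U\ge\kappa c_wc_{w'}P_wP_{w'}.$$

So $wuw'$ is admissible and $P_{wuw'}=P_wP_{w'}$. Hence the finite set $G$ is a group.

Among all connected sets $\mathcal W$ of admissible words and all base vertices $y_0$, choose a pair whose group $H_0$ of holonomies at $y_0$ is largest. Let $w_0\in\mathcal W$ be an edge at $y_0$.

Take any closed walk, with edge set $\mathcal W'$ and holonomy $h'$, and any admissible word $z$. The set

$$\{w'uzuw:\ w'\in\mathcal W',\ w\in\mathcal W\}$$

is connected, since we can move $w'$ and $w$ one at a time. Its permutations are $P_{w'}P_zP_w$. Base it at the vertex formed from the two base vertices.

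Walks that move only $w$ realize $H_0$. The walk that moves only $w'$, with $w=w_0$, has holonomy $(P_zP_{w_0})^{-1}h'(P_zP_{w_0})$. By maximality, this element lies in $H_0$. Since $P_z$ ranges over $G$, the group $H_0$ contains every conjugate of every holonomy. Thus $H=H_0$, and $H$ is normal.

Now fix a base vertex in each component of each graph of admissible words. Let $\phi_2(y)$ be the value, modulo $H$, of any walk from the base to $y$. This is well defined because holonomies lie in $H$. By construction, $\phi_1(x)=(HP_{(x,y)})\phi_2(y)^{-1}$ does not depend on the neighbor $y$ of $x$. Extend both maps arbitrarily to all other strings. ∎

### A.3 Mixing on Product Sets

*Proof of Lemma 3.* Assume $Q\ne0$. Since $H$ is normal, $Q$ commutes with $G$. Let $\mathcal W$ be as in Lemma 2.

**One contraction.** Draw $w=(x,y)$ uniformly from $\mathcal W$. On functions with values in the range of $Q$, define

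$$(\mathcal Tf)(x)=\mathbb E[P_wf(y)\mid x].$$

Its $L^2$ operator norm $\theta$ is at most 1. If $\theta=1$, equality in Cauchy–Schwarz gives nonzero $f,g$ with $g(x)=P_{(x,y)}f(y)$ throughout $\mathcal W$. Following closed walks shows that $f(y_0)$ is fixed by $H$, so it is zero. Connectivity then forces $f=0$, a contradiction. Hence $\theta<1$.

Let $w_1,\dots,w_K$ be independent and uniform in $\mathcal W$, let $g_0,\dots,g_K\in G$, and let $a,b$ be scalar functions bounded by 1. Applying $\mathcal T$ in coordinates $K,K-1,\dots,1$, with the isometries $g_j$ in between, gives

$$\big\|\mathbb E\big[a(x_{1:K})\,b(y_{1:K})\,Qg_0P_{w_1}g_1\cdots P_{w_K}g_K\big]\big\|\le\theta^K. \tag{3}$$

**Splitting.** Fix a marker $u$ and put $\eta=\kappa^2\min_{w\in\mathcal W}c_w$. Then $M_{uwu}\ge\eta UP_wV$ for $w\in\mathcal W$. Let $\ell_0$ be the common length of these words $uwu$. For words $z$ of length $\ell_0$, define $\tilde M_z=M_z-\eta UP_wV$ if $z=uwu$ with $w\in\mathcal W$, and $\tilde M_z=M_z$ otherwise. These matrices are nonnegative.

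Cut a word of length $\ell$ into $k=\lfloor\ell/\ell_0\rfloor$ windows and a remainder. Expand its matrix product using this splitting. Call a window *flagged* when the term $\eta UP_wV$ is chosen.

Every stretch before, between or after the flags contributes a factor $V\tilde M_{z_1}\cdots\tilde M_{z_j}U$, where the last stretch also includes the remainder. Expanding each $\tilde M$ expresses this factor as a linear combination of permutation matrices, so its row sums are equal. It also lies entrywise between 0 and $c_zP_z$, where $z$ is the word of the stretch. It is therefore a nonnegative multiple of an element of $G$.

Fix the positions of the $K$ flags and all unflagged symbols, and let $\tilde c_0,\dots,\tilde c_K$ be these multipliers. The condition $w\in X\times Y$ remains a product condition on the flagged windows. By (3), the corresponding terms have total norm at most

$$(\theta\eta|\mathcal W|)^K\prod_j\tilde c_j.$$

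Summing over all choices gives the common row sum of $VA^k\bar M^{\ell-k\ell_0}U$, where

$$A=\bar M^{\ell_0}-(1-\theta)\eta\sum_{w\in\mathcal W}UP_wV\ \ge0.$$

**Decay.** All communicating classes of $\bar M^{\ell_0}$ are closed. Suppose $V(a,s)>0$. Since $VU=I$, some $s'$ has $V(a,s')U(s',a)>0$. Then $M_u(s',s')>0$ and $M_u(s',s)>0$, so $s'$ leads to $s$ in $\ell_0|u|$ steps. Thus $s$ and $s'$ lie in the same class of $\bar M^{\ell_0}$.

Row $s'$ of $A$ sums to less than 1. By Perron–Frobenius, $A$ has spectral radius less than 1 on this class. Hence $VA^k$ decays exponentially. ∎

### A.4 Bounded Summaries

*Proof of Theorem 1.* Fix a core for each recurrent class. Let $\rho<1$ work in Lemma 3 for all classes, and choose $c>0$ with $2^c\rho<1$. Let $\mathcal A_R$ be the event that the chain eventually enters $R$. Take $T\ge2L$, with $L$ chosen below.

**Marks.** For each $R$, take a $\delta$-marker $u$. Using auxiliary independent coins $\xi$, select a uniformly random occurrence of $u$ within the first $L$ symbols, and another within the last $L$ symbols. If a selected occurrence runs from state $s\in R$ to state $s'$, *mark* it independently with probability

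$$\kappa(UV)(s,s')/M_u(s,s').$$

Occurrences starting outside $R$ are not marked. Let $\mathcal E_R\subseteq\mathcal A_R$ be the event that both occurrences exist and are marked.

Let $\pi$ be the stationary law on $R$. By the ergodic theorem, from any state of $R$, occurrences of $u$ have limiting frequency $\pi M_u\mathbf 1>0$. Their average marking probability tends to

$$\frac{\kappa\,\pi UV\mathbf 1}{\pi M_u\mathbf 1}=1-O(\delta).$$

The same limits hold on $\mathcal A_R$ under the initial law $\mu$. For the last window, apply the Markov property at time $T-L\ge L$. We can therefore choose $\delta$ small and then $L$ large so that, for all $T\ge2L$,

$$\sum_R\Pr(\mathcal A_R\setminus\mathcal E_R)\le\varepsilon/4. \tag{4}$$

By martingale convergence, we may also require

$$\sum_R\mathbb E\big|\Pr(\mathcal A_R\mid o_{1:\infty})-\Pr(\mathcal A_R\mid o_{1:L})\big|\le\varepsilon/4. \tag{5}$$

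**Summaries.** Agent $i$ sends its first and last $L$ symbols. For each class $R$, it also sends $\phi_i(o^i_{j+1:k})$ for all $j\le L$ and $k\ge T-L$. The length of this message is bounded by some $B_0$ independent of $T$. Write $m=(m_1,m_2)$.

**The posterior on one cell.** Fix the protocol's coins and $\xi$. The selected occurrences for $R$ split the history as $vuwuz$. The marking rule gives

$$\Pr(o_{1:T}=vuwuz,\ \mathcal E_R,\ s_T=\cdot)=\nu\,(VM_wU)\,VM_z,\qquad\nu=\kappa^2(\mu M_v)|_R\,U.$$

Decompose

$$VM_wU=c_w(I-Q)P_w+QVM_wU.$$

The matrix $(I-Q)P_w$ is the average of the coset $HP_w$, which $m$ determines by Lemma 2. So the first term contributes a nonnegative multiple of a probability vector $q_R$ that depends only on $(m,\xi)$. Choose $q_R$ arbitrarily if this contribution is zero or an occurrence is missing.

Each value of $(m,\Pi)$ defines a cell $\Gamma$. The cell fixes $v$ and $z$ and restricts $w$ to a product set. Lemma 3 gives

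$$\Pr(\Gamma,\mathcal E_R,s_T=\cdot)=a_{R,\Gamma}\,q_R+e_{R,\Gamma},\qquad\|e_{R,\Gamma}\|_1=O(\rho^{T-2L}), \tag{6}$$

for some scalar $a_{R,\Gamma}$. Summing coordinates shows that $|a_{R,\Gamma}-\Pr(\Gamma,\mathcal E_R)|\le\|e_{R,\Gamma}\|_1$. Therefore

$$\big\|\Pr(\Gamma,\mathcal A_R,s_T=\cdot)-\Pr(\Gamma,\mathcal A_R)\,q_R\big\|_1\le2\|e_{R,\Gamma}\|_1+2\Pr(\Gamma,\mathcal A_R\setminus\mathcal E_R). \tag{7}$$

**Fusion.** Define

$$\hat b(m)=\sum_R\Pr(\mathcal A_R\mid o_{1:L})\,\mathbb E_\xi q_R.$$

This rule does not depend on the protocol. Sum (7) over $R$ and over the at most $2^{2B_0+cT}$ cells, and average over $\xi$.

The pair $(m,\Pi)$ determines $o_{1:L}$ and is determined by $o_{1:\infty}$. So by (5), replacing $\Pr(\mathcal A_R\mid m,\Pi)$ with $\Pr(\mathcal A_R\mid o_{1:L})$ costs at most $\varepsilon/4$. Together with (4), this bounds the left side of (1) by

$$3\varepsilon/4+O\big(2^{2B_0+cT}\rho^{T-2L}\big).$$

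This is at most $\varepsilon$ for all $T\ge T_0$, uniformly in the protocol and its coins. For $T<T_0$, let the summaries be the full histories. ∎

*Proof of Corollary 1.* We have $\Pr(s_T\in\cdot\mid m,\Pi)=\mathbb E[b_T\mid m,\Pi]$. If the protocol has error $\varepsilon$, Jensen's inequality puts this vector within expected distance $\varepsilon$ of its output, and hence within $2\varepsilon$ of $b_T$. By (1), $\hat b$ has error at most $3\varepsilon$.

If case 2 fails, this applies for each $\varepsilon$ and all but finitely many $T$, which gives case 1. The cases are exclusive because $C_T\le C_T^\parallel$. ∎

### A.5 The Criterion

*Proof of Theorem 2.* If $\mu M_vUQ$ always vanishes, then all error terms in (6) vanish. The proof of Thm. 1 then applies with $\Pi$ equal to the entire joint history, which gives case 1.

Otherwise, fix $v$ such that $\nu=\mu M_vU$ satisfies $\nu Q\ne0$. Let $u$ be a $\delta$-marker. Define $Z=b_TUQ$ on histories that begin with $vu$, and $Z=0$ on all others. On the history $vuw$,

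$$\Pr(vuw)\,Z=\mu M_vM_uM_wUQ=\kappa(c_w\,\nu QP_w+e_w),\qquad\sum_w\|e_w\|=O(\delta).$$

The error bound holds uniformly in $T$ because $\sum_wM_w$ is stochastic. Also, $\sum_wc_w$ is the row sum of $V\bar M^{T-|vu|}U$, which converges to some $c_0>0$ independent of $u$. Hence

$$\mathbb E\|Z\|\ge\kappa\big(c_0\|\nu Q\|-O(\delta)\big)-o(1).$$

Take any protocol with at most $cT$ bits, where $2^c\rho<1$, and add the first $|vu|$ joint symbols to its transcript. Lemma 3 gives

$$\mathbb E\big\|\mathbb E[Z\mid\Pi]\big\|\le\kappa\,O(\delta)+o(1).$$

If the protocol has error $\varepsilon$, then $\mathbb E\|Z-\mathbb E[Z\mid\Pi]\|=O(\varepsilon)$. Choosing $\delta$ small and then $\varepsilon$ small makes these bounds contradictory for all large $T$. ∎

### A.6 Undecidability

*Proof of Theorem 3.* Take a deterministic Turing machine that runs for at least two steps, and that erases its tape and returns to the left end before halting.

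Consider pairs $(x,y)$ of configurations on the same number of cells. Allow the empty pair, pairs with $y=x$, pairs in which $y$ is the successor of $x$, and *special* pairs consisting of the blank-tape starting and halting configurations. A deterministic finite automaton reads such pairs symbol by symbol and recognizes whether they are allowed and whether they are special. Remove its states that lie on no accepting path.

The environment follows a uniformly random available transition, showing the $x$-symbol to agent 1 and the $y$-symbol to agent 2. Accepting states have one extra transition. It shows $\#$ to both agents, resets the automaton, and flips a parity bit if the pair was special. The environment starts in the reset state with parity 0. The chain is irreducible, the empty pair makes it aperiodic, and the joint history determines its state.

Suppose the machine does not halt. Let $\chi(x)$ indicate that $x$ reaches the halting configuration within its cells. An allowed pair is special exactly when $\chi(x)\ne\chi(y)$. Each agent sends the parity of $\chi$ over its completed configurations, together with its last $L$ symbols. These determine the state whenever the last $L$ symbols contain $\#$ or form the whole history. The failure probability is exponentially small in $L$, so case 1 holds.

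Suppose the machine halts. Let the rows of $V$ be the point masses at the two reset states. Write $M_\#=\kappa UV$, where $\kappa$ is the probability of $\#$ at a reset state. This is a core with $r=2$, and an allowed pair has $P_w\ne I$ exactly when it is special. The halting computation gives a closed walk that uses one special pair, so $H$ contains the flip. Since $\mu U=(1,0)$, Thm. 2 gives case 2. ∎

### A.7 The Six-Agent Protocol

*Proof of the upper bound in Theorem 4.* Consider two segments of the same type, with data $(x,y,v)$ and $(x',y',v')$. Call an expression *local* if it is a sum of six terms, each computable from one agent's views of the two segments.

Put $\Theta=(\Phi+\Phi^2)^{-1}$. Expanding and using (2) gives

$$\beta(z,z')=\beta\big(v,\Theta(I+\Phi)v'\big)+\beta\big(v+z,\Theta\Phi(v'+z')\big)+\beta\big(v+\Phi z,\Theta(v'+\Phi z')\big).$$

So $\beta(z,z')$ is local. Since $z=x+\Psi y$, so is $\beta(x,\Psi y')+\beta(\Psi y,x')$.

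For any bilinear form $\gamma$, expanding $\gamma(x+y,x'+y')$ shows that $\gamma(x,y')+\gamma(y,x')$ is local. Take $\gamma=\beta(\cdot,\Psi\cdot)$ and add the previous expression. By (2), we find that $N(y,x')+N(x',y)$ is local. Now take $\gamma=N$ and add again. This shows that $N(x,y')+N(x',y)$ is local.

Number the completed segments of one type in time order. Then

$$\sum_kN(x^k,y^k)=N\Big(\sum_kx^k,\sum_ky^k\Big)+\sum_{k<l}\big[N(x^k,y^l)+N(x^l,y^k)\big].$$

The first term on the right needs one element of $\mathbb F$ from each of agents 1 and 2. The second term, summed over all types, needs one bit from each agent. The unfinished segment and the rest of the state take $O(1)$ further bits. Thus simultaneous messages of total length $14K_T+O(1)$ determine the state, where $K_T$ is the number of distinct completed types.

Splitting the following sum at $2^\ell=T^\alpha$ gives

$$\mathbb EK_T\le\sum_{\ell\ge0}\min(2^\ell,Tp^\ell)=O(T^\alpha).$$

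All agents know $K_T$, so they can give up when it exceeds $2\mathbb EK_T/\varepsilon$. By Markov's inequality, the resulting error is at most $\varepsilon$. ∎

### A.8 From Protocols to Low Rank

Fix $K$ segments of distinct types and equal length. Let $W$ be the direct sum of their spaces, and extend $\Phi,\Psi,\beta,N$ by direct sums. All ranks and dimensions below are over $\mathbb F_2$.

For $F:W\to[-1,1]$, define

$$\|F\|_{U^3}^8=\mathbb E_{a,h_1,h_2,h_3}\prod_{e\in\{0,1\}^3}F\Big(a+\sum_ie_ih_i\Big).$$

We use the following published result.

**Inverse theorem [16].** *There is an absolute constant $C_0$ such that, if $\|F\|_{U^3}\ge\delta$, then some polynomial $q:W\to\mathbb F_2$ of degree at most 2 satisfies $|\mathbb E\,F(-1)^q|\ge(\delta/2)^{C_0}$.*

The next lemma is the symmetry argument of [14, 15].

**Lemma 4.** *For a bilinear form $\gamma$ and functions $f,g,h:W\to[-1,1]$,*

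$$\big|\mathbb E_{x,y}(-1)^{\gamma(x,y)}f(x)g(y)h(x+y)\big|\le2^{-\operatorname{rank}(\gamma+\gamma^\top)/4}.$$

*Proof.* By Cauchy–Schwarz in $y$, the square of the left side is at most

$$\mathbb E_{x,x',y}(-1)^{\gamma(x+x',y)}f(x)f(x')h(x+y)h(x'+y).$$

Substitute $y=a+x+x'$. For each $a$, the average becomes $\mathbb E_{x,x'}F_a(x)F_a(x')(-1)^{(\gamma+\gamma^\top)(x,x')}$ with $|F_a|\le1$. By Parseval, this is at most $2^{-\operatorname{rank}(\gamma+\gamma^\top)/2}$. ∎

**Lemma 5.** *Suppose $f_1,\dots,f_6:W\to[-1,1]$ and $k\ge1$ satisfy*

$$\big|\mathbb E(-1)^{N(x,y)}f_1(x)f_2(y)f_3(x+y)f_4(v)f_5(v+z)f_6(v+\Phi z)\big|\ge2^{-k}.$$

*Then there is a symmetric bilinear form $X$ such that, with $Y=X+\beta$, the form $Y(Aa,b)+Y(a,Ab)$ has rank $O(k)$ for both $A=\Phi$ and $A=\Psi$.*

*Proof.* Put $f_0(z)=\mathbb E[(-1)^{N(x,y)}f_1(x)f_2(y)f_3(x+y)\mid z]$. The vectors $z$ and $v$ are independent and uniform, so the correlation equals

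$$\mathcal I(f_0,f_4,f_5,f_6)=\mathbb E_{z,v}\,f_0(z)f_4(v)f_5(v+z)f_6(v+\Phi z).$$

Any two of these four linear forms determine $(z,v)$. Consequently, $|\mathcal I|$ is at most the $U^3$ norm of any one of its arguments. To see this, shift $(z,v)$ by independent uniform elements of the kernels of the other three forms, and apply Cauchy–Schwarz three times.

**Replacing the agents by quadratic phases.** Let $F(v)=\mathbb E_zf_0(z)f_5(v+z)f_6(v+\Phi z)$. Then

$$2^{-2k}\le\mathbb EF^2=\mathcal I(f_0,F,f_5,f_6)\le\|F\|_{U^3}.$$

By the inverse theorem, we may replace $f_4$ by a quadratic phase while keeping $|\mathcal I|\ge2^{-O(k)}$. Repeat this for $f_5$ and $f_6$. With the new functions, put

$$g(z)=\mathbb E_vf_4(v)f_5(v+z)f_6(v+\Phi z).$$

Then $|\mathbb E f_0g|\ge2^{-O(k)}$.

In suitable coordinates for $v$, the quadratic polynomial in this average has the form

$$\sum_{i\le d}v_{2i-1}v_{2i}+\sum_jv_jl_j(z)+q_0(z),$$

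with each $l_j$ affine. Averaging over $v$ gives $g=2^{-d}\mathbf 1_{\mathcal L}(-1)^q$. Here $q=q_0+\sum_{i\le d}l_{2i-1}l_{2i}$, and $\mathcal L$ is the affine subspace on which $l_j=0$ for all $j>2d$.

We have $\mathbb E\,g(-1)^q=\mathbb E|g|$, and $\mathbf 1_{\mathcal L}$ is an average of affine phases. So, for some affine function $l$,

$$\mathbb E\,g(-1)^q\ge2^{-O(k)},\qquad\big|\mathbb E f_0(-1)^{q+l}\big|\ge2^{-O(k)}. \tag{8}$$

Let $X(a,b)=q(a+b)+q(a)+q(b)+q(0)$, which is symmetric and bilinear.

**The two rank bounds.** In the first average in (8), make the invertible substitution $z=(I+\Phi)a+\Phi b$, $v=\Phi b$. The three views become $\Phi b$, $(I+\Phi)a$ and $(\Phi+\Phi^2)(a+b)$. Lemma 4 with $\gamma(a,b)=X((I+\Phi)a,\Phi b)$ shows that $X(\Phi a,b)+X(a,\Phi b)$ has rank $O(k)$.

In the second average, expand $f_0$ and use $z=x+\Psi y$. Lemma 4 with $\gamma=N+X(\cdot,\Psi\cdot)$ shows that

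$$X(\Psi a,b)+X(a,\Psi b)+N(a,b)+N(b,a)$$

has rank $O(k)$. By (2), these are the two claimed forms. ∎

### A.9 Distinct Types Cannot Be Merged

**Lemma 6.** *Let $X$ be symmetric and $Y=X+\beta$. If both forms in Lemma 5 have rank at most $k$, then $K=O(k)$, with an absolute implied constant.*

*Proof.* The form $\omega=\beta+\beta^\top$ is nondegenerate, and (2) shows that $\Phi$ and $\Psi$ are self-adjoint for it. Define $E$ by $Y(a,b)=\omega(a,Eb)$. The commutators $[E,\Phi]$ and $[E,\Psi]$ then have rank at most $k$. Since $X$ is symmetric,

$$\omega(a,Eb)+\omega(b,Ea)=\omega(a,b). \tag{9}$$

**Step 1: operators that nearly commute with $E$.** The rank of $[E,A]$ is subadditive under sums and products of operators $A$. So every fixed polynomial in $\Phi$ and $\Psi$ has a commutator of rank $O(k)$ with $E$.

The nine labels have distinct minimal polynomials. By the Chinese remainder theorem, the projection onto the positions carrying any given set of labels is a fixed polynomial in $\Phi$. This gives the projections $D_1,D_3$ onto positions 1 and 3, the projections $D^{(i)}$ onto positions congruent to $i$ modulo 3, and the projection $D_{\rm bit}$ onto positions whose type bit is 1.

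Put $\Psi_0=\Psi+D_1\Psi D_3+D_3\Psi D_1$, so that $(\Psi_0a)_j=a_{j-1}+a_{j+1}$. The operators

$$S_\pm=\sum_{i\bmod3}D^{(i\pm1)}\Psi_0D^{(i)}$$

shift positions by $\pm1$. The operator $D_1\Psi D_3S_+^2D_1$ acts as $J$ on position 1. All these operators have commutators of rank $O(k)$ with $E$.

**Step 2: initial subspaces.** For subspaces $\Lambda,\Gamma$ and an operator $A$, define a distance and a defect by

$$d(\Lambda,\Gamma)=2\dim(\Lambda+\Gamma)-\dim\Lambda-\dim\Gamma,\qquad\Delta_A(\Lambda)=\dim(\Lambda+A\Lambda)-\dim\Lambda.$$

Given an ordered direct-sum decomposition of the ambient space, let $\operatorname{in}\Lambda$ be the span of the highest nonzero components of the vectors of $\Lambda$. This operation preserves dimension and inclusion, so it does not increase $d$.

If $A$ shifts the summands by a fixed amount, then $A\operatorname{in}\Lambda\subseteq\operatorname{in}(A\Lambda)$. For such $A$, the operation does not increase $\Delta_A$ either.

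**Step 3: separating the segments.** Let $\Lambda\subset W\oplus W$ be the graph of $E$, and let operators act on both copies of $W$. Then $\Delta_A(\Lambda)=\operatorname{rank}[E,A]$.

Decompose by position and write $\operatorname{in}\Lambda=\bigoplus_j\Lambda_j$. Each $\Lambda_j$ is a subspace of $(\mathbb F^2\oplus\mathbb F^2)^K$. On this space, let $P_j$ be the projection onto the segments whose type bit at position $j$ is 1, with $P_j=0$ for $j\le3$. Applying Step 2 to $S_+$, $S_-$ and $D_{\rm bit}$ gives

$$\sum_jd(\Lambda_{j-1},\Lambda_j)=O(k),\qquad\sum_j\Delta_{P_j}(\Lambda_j)=O(k). \tag{10}$$

Let $\operatorname{in}_j$ be the operation of Step 2 for the decomposition $\ker P_j\oplus\operatorname{im}P_j$. Since $\operatorname{in}_j\Lambda_j\subseteq\Lambda_j+P_j\Lambda_j$, we have $d(\operatorname{in}_j\Lambda_j,\Lambda_j)\le2\Delta_{P_j}(\Lambda_j)$.

Set $\Gamma_1=\Lambda_1$ and $\Gamma_j=\operatorname{in}_j\Gamma_{j-1}$. Then

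$$d(\Gamma_j,\Lambda_j)\le d(\Gamma_{j-1},\Lambda_{j-1})+d(\Lambda_{j-1},\Lambda_j)+2\Delta_{P_j}(\Lambda_j).$$

By (10), the final subspace $\Gamma$ satisfies $d(\Gamma,\Lambda_1)=O(k)$. Each $\operatorname{in}_j$ produces a $P_j$-invariant subspace. It also preserves invariance under the other projections, because they commute with $P_j$. The types are distinct, so $\Gamma$ is a direct sum of subspaces $\Gamma^t\subseteq\mathbb F^2\oplus\mathbb F^2$, one for each segment.

Let $E_1=D_1ED_1$, viewed as an operator on position 1. The space $\Lambda_1$ consists of the pairs $(a,Ea)$ in which both vectors are supported on position 1. It lies in the graph of $E_1$ with codimension at most $\operatorname{rank}[E,D_1]=O(k)$. So $\Gamma$ is within distance $O(k)$ of that graph.

The projection of $\Gamma$ onto the first copy therefore has kernel and cokernel of dimension $O(k)$. Hence all but $O(k)$ of the spaces $\Gamma^t$ are graphs of $\mathbb F_2$-linear maps $E^t:\mathbb F^2\to\mathbb F^2$. Put $E^t=0$ for the remaining segments, and let $E'=\bigoplus_tE^t$. Then $\operatorname{rank}(E_1-E')=O(k)$.

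**Step 4: every segment contributes.** On position 1, consider the operator $[E',J]$ and the form

$$\omega(a,E'b)+\omega(b,E'a)+\omega(a,b).$$

Both are block diagonal over the segments. Both have rank $O(k)$, by Step 1, (9) and Step 3.

They cannot both vanish on the same block. Suppose $E^t$ commutes with $J$, and take $a=(0,1)$ and $b=Ja$. Since $J$ is self-adjoint for $\omega$, the first two terms of the form cancel. The last term is $\operatorname{Tr}1=1$.

Each of the $K$ blocks thus contributes to at least one of the two ranks, and $K=O(k)$. ∎

*Proof of the lower bound in Theorem 4.* Take a $k$-bit protocol with error at most $2/3$. Since $b_T$ is a point mass, sampling from its output gives the correct parity with probability at least $2/3$.

For a small constant $c_1>0$, the first $m=\lfloor c_1T\rfloor$ segments finish by time $T$ with probability tending to 1. Let $\ell$ be the largest integer with

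$$m(1-p)(p/2)^\ell\ge5.$$

Then $2^\ell=\Theta(T^\alpha)$. Each type of length $\ell$ is absent from these segments with probability at most $e^{-5}$. By Markov's inequality, for large $T$, at least $K=2^{\ell-1}$ distinct types of length $\ell$ are completed with probability at least $0.98$.

On this event, use the public symbols to select $K$ segments of distinct types and length $\ell$. By averaging, we can fix the public symbols, all coins, and the data of all other segments so that the success probability is at least $0.6$. The data of the selected segments remain independent and uniform, and the parity equals $N(x,y)$ on their direct sum, up to a constant.

The protocol's guess is constant on each of at most $2^k$ product sets. So the indicator of one of them has correlation at least $2^{-k}/5$, in absolute value, with $(-1)^{N(x,y)}$. Lemmas 5 and 6 give $K=O(k+1)$, and hence $k=\Omega(T^\alpha)$. ∎
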